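# Extreme Objective Bayesian Nets From Moderate Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Landes and Williamson showed that, on certain triangulated graphs of binary variables, an objective Bayesian net can be assembled one triangle at a time. This paper shows how badly that fails once cliques of four variables are allowed. We consider $n$ binary variables measured in pairs, each in at most $d$ datasets, and data which remain consistent when all measured moments are moved by up to $\varepsilon$. For $d\ge18$, small $\varepsilon$ and infinitely many $n$, we construct such data on a triangulated graph of treewidth three for which every objective Bayesian net has a table entry below $\exp(-n^{1-O(\varepsilon/\log d)})$. This is optimal over all graphs, up to the implied constant. On the same graph, a deterministic algorithm must in the worst case read $n^{1-O(\varepsilon/\log d)}$ datasets to estimate a single entry to within $0.48$. At treewidth two, and on graphs of subexponential growth, all entries are bounded below independently of $n$.

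## INTRODUCTION

A large system is often studied through many small datasets, each recording a few of its variables. Objective Bayesianism combines them by selecting the probability function $P^\dagger$ of greatest entropy among those which reproduce every dataset distribution. One reason for this choice is caution: degrees of belief should be no more extreme than the evidence demands [1]. A Bayesian net representing $P^\dagger$ is an *objective Bayesian net* (OBN).

Landes and Williamson [2] (see also [3]) identified cases in which an OBN is easy to find. Their last theorem concerns *cc* graphs, the connected triangulated graphs in which every triangle has a vertex of degree two. There, entropy can be maximised on each triangle separately, which for binary variables means solving a cubic. With variables measured in pairs, the resulting net has two attractive features. Each table depends on at most three datasets, and no entry is close to zero unless the data are close to inconsistency.

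The cubic formula cannot be expected to extend much further. One might still hope that these two features survive, at least approximately, on all sparse triangulated graphs. We show that they do not.

Call the logarithm of the reciprocal of a net's smallest table entry its *extremity*. Suppose that $n$ binary variables are measured in pairs, that each occurs in at most $d$ datasets, and that the data stay consistent under perturbations of size $\varepsilon$. For fixed $d\ge18$ and fixed small $\varepsilon$, we determine the worst-case extremity of an OBN.

- At treewidth two it is $d^{\Theta(1/\varepsilon)}$, however large $n$ is.
- On triangulated graphs of treewidth three it grows as $n^{1-\Theta(\varepsilon/\log d)}$, and no other graph does worse, up to the constant in the exponent.
- It remains bounded if balls of radius $r$ in the graph grow no faster than $e^{\varepsilon r/6}$, and it can be unbounded when they grow as $e^{O(\varepsilon r)}$.

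In the treewidth three examples, $P^\dagger$ all but rules out an event on four variables whose true chance exceeds $1/13$. This happens for all data within $\varepsilon$ of the truth, so no fine tuning is involved. Which event is ruled out is decided by distant datasets.

The closest earlier work bounds the parameters of maximum entropy distributions. Kahn and Kayll [4] obtained bounds independent of the size of the graph for random matchings whose marginals lie in a shrunken matching polytope. Singh and Vishnoi [5] asked when such upper bounds exist, and proved a general one which is $O(n/\varepsilon)$ in our setting. Straszak and Vishnoi [6] treated approximate solutions up to the boundary of the marginal polytope. Their lower bound uses a boundary point of a specially constructed polytope. For pairwise data of bounded degree, our results improve the bound of [5] to a sublinear one and show that an analogue of [4] holds at treewidth two but fails at treewidth three.

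The next two sections give the upper bounds. The construction follows, and then its consequences.

## A GENERAL BOUND

Let $V$ be a set of $n\ge2$ variables with values $\pm1$, and let $\mathcal G$ be a connected graph on $V$ of maximum degree at most $d$, where $d\ge2$. There is one dataset for each edge. (In [2] an edge is omitted if its dataset reports exact independence. For generic data the two graphs coincide.) As in [2], $v@V$ is an assignment to $V$ and $a^v$ is the value it gives to $A$. Logarithms are natural.

Let $F$ range over the vertices and edges of $\mathcal G$, viewed as subsets of $V$, and put $\chi_F(v):=\prod_{A\in F}a^v$. The *data* are a vector $\mu=(\mu_F)$, and the dataset on $\{A,B\}$ has distribution $(1+a\mu_A+b\mu_B+ab\mu_{AB})/4$. A probability function $P$ *fits* $\mu$ if $E_P\chi_F=\mu_F$ for all $F$, and $\mu$ is *consistent* if some $P$ fits it.

We say that $\mu$ has *slack* $\varepsilon\in(0,1]$ if every $\mu'$ with $\|\mu'-\mu\|_\infty\le\varepsilon$ is consistent. Such a $\mu$ lies in the interior of the marginal polytope. The maximum entropy function therefore has the form [7, §3]
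$$P^\dagger(v)=\exp\Big(\sum_F\theta_F\chi_F(v)-\psi\Big)\tag{1}$$
with real $\theta_F$ and $\psi$. Put $\Theta_A:=\sum_{F\ni A}|\theta_F|$. Any Bayesian net $\mathcal B$ on $V$ which represents $P^\dagger$ counts as an OBN, whatever its graph. Its extremity is written $\operatorname{ex}(\mathcal B)$.

**Lemma 1.** *Let $\mathcal B$ be an OBN for data with positive slack.*

*(a) $\operatorname{ex}(\mathcal B)\le\log2+2\max_A\Theta_A$.*

*(b) If $u$ is an assignment to $m$ variables, then $\operatorname{ex}(\mathcal B)\ge-\frac1m\log P^\dagger(u)$.*

**Proof:** By (1), the probability of $A=a$ given all other variables is
$$\Big(1+\exp\big(-2a(\theta_A+\textstyle\sum_B\theta_{AB}\,b)\big)\Big)^{-1},\tag{2}$$
where $B$ ranges over the neighbours of $A$. This is at least $\frac12e^{-2\Theta_A}$. Each entry in the table of $A$ is an average of such probabilities, which gives (a).

For (b), sample the variables of $\mathcal B$ with parents before children. Whatever has been sampled so far, each of the $m$ variables agrees with $u$ with probability at least $e^{-\operatorname{ex}(\mathcal B)}$. ■

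Let $V_r(A)$ be the set of variables within distance $r$ of $A$ in $\mathcal G$. The next proof localises the interiority argument of [5], using the Gibbs variational principle in the manner familiar from statistical mechanics.

**Theorem 2.** *If the data have slack $\varepsilon$, then every OBN $\mathcal B$ satisfies*
$$\operatorname{ex}(\mathcal B)\le\frac5\varepsilon\,n^{1-\varepsilon/(3\log(2d))}.$$
*If moreover $|V_r(A)|\le\Gamma e^{\varepsilon r/6}$ for all $A$ and $r$, then $\operatorname{ex}(\mathcal B)\le7\Gamma/\varepsilon$.*

**Proof:** For $S\subseteq V$ let $I(S):=\sum_{F\subseteq S}|\theta_F|$, and let $\partial(S)$ be the sum of $|\theta_F|$ over the edges with exactly one end in $S$. By slack, some $R$ fits the vector $(\mu_F+\varepsilon\operatorname{sign}\theta_F)_F$. Let $Q$ be the product of the marginal of $R$ on $S$ and the marginal of $P^\dagger$ on $V\setminus S$. Then
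$$H(Q)\ge H(P^\dagger)-|S|\log2,\qquad \sum_F\theta_F(E_Q\chi_F-\mu_F)\ge\varepsilon I(S)-2\partial(S).$$
The relative entropy of $Q$ with respect to $P^\dagger$ is non-negative, so by (1)
$$H(Q)+\sum_F\theta_FE_Q\chi_F\le\psi=H(P^\dagger)+\sum_F\theta_F\mu_F.$$
Hence
$$\varepsilon I(S)\le|S|\log2+2\partial(S).\tag{3}$$

Fix $A$, and put $I_r:=I(V_r(A))$ and $\rho:=2/(2+\varepsilon)\le e^{-\varepsilon/3}$. Since $\partial(V_r(A))\le I_{r+1}-I_r$, inequality (3) gives
$$I_r\le\rho\big(\tfrac12|V_r(A)|\log2+I_{r+1}\big).$$
The sequence $I_r$ is eventually constant and $\Theta_A\le I_1$. Iterating, we find
$$\log2+2\Theta_A\le\log2\sum_{r\ge0}\rho^r|V_r(A)|=\frac{\log2}{1-\rho}\sum_{B\in V}\rho^{\operatorname{dist}(A,B)}.\tag{4}$$
The second claim follows from the middle expression and Lemma 1, since $\sum_re^{-\varepsilon r/6}\le7/\varepsilon$.

For the first claim write $\rho=(2d)^{-s}$, so that $\varepsilon/(3\log(2d))\le s<1$. At most $d^r$ variables lie at distance $r$ from $A$, so $\sum_B(2d)^{-\operatorname{dist}(A,B)}\le2$. By Hölder's inequality the last sum in (4) is at most $2n^{1-s}$. Finally, $1/(1-\rho)\le3/\varepsilon$. ■

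In particular, on any class of graphs of uniformly subexponential growth, such as grids of a fixed dimension, extremity is bounded independently of $n$.

## TREEWIDTH TWO

Consider first a single triangle with slack $\varepsilon$. The vector $(1+\varepsilon)\mu$ is consistent, so by mixing with the uniform function we obtain a function which fits $\mu$ and gives all eight states probability at least $\varepsilon/16$. The maximiser arises from it by adding a constant to the four states of one parity and subtracting that constant from the other four. At the maximiser, the products of the probabilities over the two parity classes are equal [2, Eq. (3)]. Hence every state has probability at least $(\varepsilon/16)^4$, and the nets built in [2] for cc graphs have extremity $O(\log(2/\varepsilon))$.

A general graph of treewidth two may have long chordless cycles and exponential growth, so neither this argument nor Theorem 2 gives a bound free of $n$. Nevertheless there is one.

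**Theorem 3.** *If $\mathcal G$ has treewidth at most two and the data have slack $\varepsilon$, then every OBN has extremity at most $d^{O(1/\varepsilon)}$, with an absolute implied constant.*

**Proof:** Each value of a variable $A$ has probability at least $\varepsilon/2$, so (2) gives $|\theta_A|\le\sum_B|\theta_{AB}|+\frac12\log(2/\varepsilon)$. By Lemma 1 it is enough to bound $|\theta_{A_0B_0}|$ for an arbitrary edge $A_0B_0$.

Sum out all variables outside the block of $\mathcal G$ containing this edge. This preserves the form (1) and the edge parameters in the block. The dataset on $A_0B_0$ has all four probabilities at least $\varepsilon/4$, so its log odds ratio is at most $2\log(4/\varepsilon)$ in absolute value. If the block is a single edge, this log odds ratio is $4\theta_{A_0B_0}$ and we are done.

Otherwise the block is 2-connected and has no $K_4$ minor. Deleting the edge $A_0B_0$ then leaves a two-terminal network $N_0$, with left terminal $A_0$ and right terminal $B_0$, which is built from single edges by series and parallel composition [8, 9].

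Let $N$ be a network occurring in such a decomposition, with terminals $A,B$. Take the terms of (1) belonging to the edges and non-terminal vertices of $N$, exponentiate their sum, and sum over the non-terminal variables. Call the result $\varphi_N(a,b)$, and put
$$J(N):=\log\frac{\varphi_N(1,1)\,\varphi_N(-1,-1)}{\varphi_N(1,-1)\,\varphi_N(-1,1)}.$$
This quantity is additive under parallel composition, and
$$|4\theta_{A_0B_0}+J(N_0)|\le2\log(4/\varepsilon).\tag{5}$$
If $J(N)\ne0$, say that $N$ is *violated* when the product $AB$ differs from $\operatorname{sign}J(N)$. Let $\omega(N)$ be the probability of this event under $P^\dagger$.

*Series composition.* Suppose that $J(N)\ne0$ and that $N$ consists of $N_1$, from $A$ to $C$, followed by $N_2$, from $C$ to $B$. Write $J_i:=J(N_i)$. We claim that $J(N)$ has the sign of $J_1J_2$ and that
$$|J_1|,|J_2|\ge|J(N)|,\qquad\omega(N_1)+\omega(N_2)\le\omega(N)+2e^{-|J(N)|}.\tag{6}$$
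Negating $A$ or $B$ if necessary, assume that $J_1,J_2\ge0$. Let $\lambda$ be the log odds of $C=1$ given $A=B=-1$. Changing $A$ to $1$ adds $J_1$ to these log odds, and changing $B$ to $1$ adds $J_2$. With $f(x):=\log(1+e^x)$ we get
$$J(N)=f(\lambda+J_1+J_2)-f(\lambda+J_1)-f(\lambda+J_2)+f(\lambda).$$
The function $f$ is positive and convex, and $0<f'<1$. Thus $0\le J(N)\le\min(J_1,J_2)$, and
$$J(N)\le f(\lambda+J_1+J_2)=-\log P^\dagger(C=-1\mid A=B=1).$$
The same bound holds with all three values negated. So $N_1$ and $N_2$ are both violated with probability at most $e^{-J(N)}$. As $N$ is violated precisely when exactly one of them is, (6) follows.

*Extracting a path.* We may assume that $J_0:=|J(N_0)|>0$. Put $m:=\lceil2/\varepsilon\rceil+1$, and let $\delta(N)$ be the degree in $N$ of its left terminal. We maintain a chain of networks leading from $A_0$ to $B_0$, whose first $j$ members are single edges marked as finished. Initially the chain is $N_0$ alone and $j=0$. While $j<m$ and some member is unfinished, treat the first unfinished member $N$ as follows.

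(i) If $N$ is an edge, mark it as finished.

(ii) If $N$ is a parallel composition, replace it by a part on which $J$ has the same sign and $|J|/\delta$ is at least as large. Such a part exists because $J$ and $\delta$ are both additive.

(iii) If $N$ is a series composition, replace it by two parts $N_1,N_2$, chosen so that $N_1$ is not a series composition.

By (6) and induction, the first unfinished member always has $|J|/\delta\ge J_0/d^{j+1}$, and all later members have $|J|\ge J_0/d^{j+1}$. For each value of $j$ there are at most $d-1$ steps (ii), since each lowers $\delta$. Hence there are at most $d$ steps (iii). When the process stops, we therefore have
$$\sum_{N\text{ finished}}\omega(N)\le\omega(N_0)+2md\,e^{-J_0/d^m}.\tag{7}$$

We show that the left side is at least $\omega(N_0)+\varepsilon/2$. By slack, each edge has $\omega\ge\varepsilon/2$. So if $m$ edges are finished, the left side is at least $1+\varepsilon/2$.

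Otherwise the finished edges form a path from $A_0$ to $B_0$ whose signs multiply to that of $J(N_0)$. Every assignment which violates $N_0$ then violates an edge of the path. By slack, some probability function fits the datasets along the path and violates $N_0$ with probability $\omega(N_0)+\varepsilon/2$. The union bound for that function gives the required inequality.

Now (7) yields $J_0\le d^m\log(4md/\varepsilon)$, and (5) completes the proof. ■

## TETRAHEDRA

We now construct data on a graph made of 4-cliques glued along triangles. The data on a triangle $W,X,Y$ leave one quantity open, namely $t=E[WXY]$. Many distant triangles will each gain a little entropy if their $t$ rises. Noisy copying ties their values of $t$ together, so that these gains add up, but it allows a small drift at every step. After about $1/\varepsilon$ steps the drift would absorb the whole effect. We prevent this by periodically halving $t$, at the cost of doubling the number of variables.

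A *literal* is a variable or its negative. A *port* is an ordered triple $(W,X,Y)$ of literals of three mutually adjacent variables. We build $\mathcal G$ together with a Bayesian net for a chance function $P^*$.

Begin with the *root* port $(W_0,X_0,Y_0)$, distributed as $(1-xy/3)/8$. Each further variable is *attached* to an existing port $(W,X,Y)$, which means that it is joined to these three variables and has them as parents. Its value is generated by one of the following rules and is then negated with probability $\eta:=20\varepsilon$.

- A **copy** equals a specified literal of the port. Substituting the copy for that literal creates a new port.
- A **splitter** $Z$ equals $-X$ if $X=Y$, and is a fair coin otherwise. It creates two ports, $(-W,X,Z)$ and $(-W,Y,Z)$.
- A **sensor** $U$ of sign $\sigma\in\{\pm1\}$ equals $1$ with probability $1/10$ if $(W,X,Y)=(\sigma,1,1)$. In all other cases it equals $-1$. It creates no port.

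A *link* consists of three successive copies, which replace $W$, $X$ and $Y$ in turn. Fix a rooted tree $T$ with at most $b$ children per node and with $\Lambda$ leaves, all at depth $k$. To *expand* a port, attach a splitter and, from each of its two ports, grow links in the shape of $T$, one link per edge. This produces $2\Lambda$ end ports.

Expand the root, then all resulting end ports, and so on for $L\ge1$ stages. Finally attach a sensor, of either sign, to each of the $(2\Lambda)^L$ last end ports. Let $\mu^*$ be the data which $P^*$ induces on $\mathcal G$.

The graph $\mathcal G$ is triangulated, and its maximal cliques have four vertices. A variable has at most three parents. It is a parent of at most two copies in its own link, of at most one splitter or sensor, and of copies in at most $2b$ further links. Summing the sizes of the stages as well, we get
$$\deg\mathcal G\le6b+6,\qquad n\le9k(2\Lambda)^L.\tag{8}$$

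Throughout this section we put $M:=\Lambda^L$ and assume that
$$\Lambda\ge2^{15}\qquad\text{and}\qquad k\eta\le\tau,$$
where $\tau>0$ is a sufficiently small absolute constant. All constants implied by $O(\cdot)$ are absolute and do not depend on $\tau$.

Given a probability function, write $t(\pi):=E[WXY]$ for a port $\pi=(W,X,Y)$. Call a state $(w,x,y)$ *odd* if $wxy=-1$, and *even* otherwise.

**Proposition 4.** *Every $\mu$ with $\|\mu-\mu^*\|_\infty\le\varepsilon$ has slack $\varepsilon$. Every $P$ which fits such a $\mu$ has the following properties.*

*(a) On each port $\pi$, $P(w,x,y)=\frac18\big(1-\frac13xy+t(\pi)wxy\big)+O(\tau)$.*

*(b) Each copy differs from the literal it copies with probability at most $2\eta$.*

*(c) If a splitter $Z$ is attached to $\pi=(W,X,Y)$ and creates $\pi_1,\pi_2$, then $P(X=Y=Z)\le2\eta$ and $t(\pi_1)+t(\pi_2)=t(\pi)+O(\eta)$.*

*(d) A sensor $U$ of sign $\sigma$ has $P(U=1)=\frac1{120}+O(\tau)$ and $P\big(U=1,\,(W,X,Y)\ne(\sigma,1,1)\big)=O(\eta)$.*

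**Proof:** We first examine $P^*$. In every port, $W$ is a fair coin independent of $(X,Y)$, and $(X,Y)$ has the same distribution as $(-X,-Y)$. So the distribution of the port is determined by $\alpha:=P^*(X=Y)$.

At the root $\alpha=1/3$. A copy changes $\alpha$ by at most $\eta$, and a splitter replaces it by $(1-\alpha)/2+\alpha\eta$. Within a stage, therefore, $|\alpha-1/3|$ is halved and then grows by at most $4k\eta$. Thus $|\alpha-1/3|\le8\tau$ everywhere. Every state of a port has chance at least $1/13$, and every state of a 4-clique has chance at least $\eta/13$.

Suppose $\|\mu'-\mu^*\|_\infty\le2\varepsilon$. To the marginal of $P^*$ on each 4-clique $S$ add $\frac1{16}\sum_{F\subseteq S}(\mu'_F-\mu^*_F)\chi_F$. The sum has ten terms, so each probability changes by at most $\eta/16$ and stays positive. The new tables agree on shared triangles. Gluing them in the order of construction gives a function which fits $\mu'$. So $\mu^*$ has slack $2\varepsilon$, and $\mu$ has slack $\varepsilon$.

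Now let $P$ fit $\mu$. Claim (a) follows by expanding the distribution of a port in its moments, all of which are measured except $t(\pi)$. Claim (b) concerns a measured pair, and the probability in question is at most $\eta+\varepsilon/2$.

For (c) use the identity
$$1+XY+XZ+YZ=4\cdot\mathbf 1[X=Y=Z].$$
It shows that $P(X=Y=Z)\le P^*(X=Y=Z)+3\varepsilon/4\le2\eta$. Multiplying it by $W$ and taking expectations gives the relation between the $t$'s, because $|E_PW|\le\varepsilon$.

For (d), we have $P^*(U=1)=\alpha/40+O(\eta)$. The second event is the union of $\{U=1,W=-\sigma\}$, $\{U=1,X=-1\}$ and $\{U=1,Y=-1\}$. Each of these concerns a measured pair and has chance at most $\eta$. Passing from $P^*$ to $P$ changes each of these probabilities by at most $\varepsilon$. ■

Let $Z_0$ be the splitter attached to the root. For $x=\pm1$ consider the event
$$\mathcal E_x:=\{W_0=-1,\ X_0=Y_0=x,\ Z_0=-x\}.$$
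Its chance is $P^*(\mathcal E_x)=(1-\eta)/12>1/13$.

**Theorem 5.** *Suppose that at most $M/2000$ sensors are negative and that $\|\mu-\mu^*\|_\infty\le\varepsilon$. Then the maximum entropy function for $\mu$ satisfies*
$$\min_{x=\pm1}P^\dagger(\mathcal E_x)\le e^{-M/600},$$
*and every OBN has extremity at least $M/2400$.*

**Proof:** All probabilities and all values of $t$ refer to $P^\dagger$.

*Active ports.* Declare the root *active*, and call a variable active if it is attached to an active port. The port created by an active copy is active. Of the two ports created by an active splitter, only the one with the smaller $t$ is active, ties being broken arbitrarily. There are then exactly $M$ active sensors, at most $2M/\Lambda$ active splitters and at most $6kM$ active copies.

Proposition 4(a), applied to the state $(-1,1,1)$, shows that every port has $t\le2/3+O(\tau)$. By (c), an active port created by a splitter has $t\le1/3+O(\tau)$. By (b), each of the at most $3k$ copies which follow it along a branch of the same stage changes $t$ by at most $4\eta$. Hence every active port other than the root has $t\le1/3+O(\tau)$. Applying (a) again,
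$$P^\dagger(w,x,y)\ge\tfrac1{24}-O(\tau)\ge\tfrac1{30}\quad\text{for each odd state of each active port other than the root.}\tag{9}$$

*Eight assignments.* Give each active variable $A$ a *default value* $g_A(w,x,y)$, depending on the state of the port to which it is attached. For a copy this is the value of the copied literal. For a sensor it is $-1$. For a splitter it is $-y$ if $(-W,X,Z)$ is active, and $-x$ if $(-W,Y,Z)$ is active.

For each state $(w,x,y)$ of the root, define $v(w,x,y)@V$ by giving the active variables their default values, in the order of construction, and giving all remaining variables the value $1$. Every variable is then constant or equal to one of $\pm w,\pm x,\pm y$. By (1), $\log P^\dagger(v(w,x,y))$ is a polynomial of degree at most two in $w,x,y$. Hence
$$\sum_{w,x,y}wxy\,\log P^\dagger(v(w,x,y))=0.\tag{10}$$
This is Bartlett's equation [10], which underlies the cubic of [2], applied here to eight assignments to the whole of $V$.

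Summing out the variables in (1) in reverse order of construction shows that $P^\dagger$ is the product of its root marginal and of the conditional probabilities of the other variables given their ports. We substitute this product into (10).

Under $v(w,x,y)$, the state of an active port is obtained from $(w,x,y)$ by permuting the coordinates and negating an even number of them. It therefore runs through all eight states and has the parity of $(w,x,y)$.

The state of an inactive port depends on at most two of $w,x,y$. Indeed, at an active splitter the inactive port takes the value of $(-W,Y,-Y)$ or of $(-W,X,-X)$, and all variables introduced beyond it are constant. The factors belonging to these variables consequently cancel in (10).

For active $A$ put
$$\ell_A(w,x,y):=-\log P^\dagger\big(A=g_A(w,x,y)\mid w,x,y\big),\qquad D_A:=\sum_{w,x,y}wxy\,\ell_A(w,x,y),$$
where the condition is on the port to which $A$ is attached. Combining the root with $Z_0$, equation (10) becomes
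$$\sum_{w,x,y}wxy\,\log P^\dagger\big(w,x,y,g_{Z_0}(w,x,y)\big)=\sum_{A\text{ active},\ A\ne Z_0}D_A,\tag{11}$$
where the left side refers to $(W_0,X_0,Y_0,Z_0)$.

*The right side is large.* Since $\ell_A\ge0$, only odd states contribute negatively to $D_A$.

Let $A$ be a copy. By (9) and Proposition 4(b), given an odd state it misses its default with probability at most $60\eta$. So $D_A\ge-O(\eta)$.

Let $A=Z\ne Z_0$ be a splitter. By symmetry we may suppose that $(-W,X,Z)$ is active. Take an odd state $(w,x,y)$ and put $z:=-y$. If $x=y$, then
$$P^\dagger(w,x,y,z)\ge P^\dagger(W=w,X=x,Y=y)-P^\dagger(X=Y=Z)\ge\tfrac1{40}.$$
If $x\ne y$, then $z=x$ and $(-w,x,z)$ is an odd state of the new active port, so
$$P^\dagger(w,x,y,z)\ge P^\dagger(W=w,X=x,Z=z)-P^\dagger(X=Y=Z)\ge\tfrac1{40}.\tag{12}$$
Hence $D_A\ge-4\log40>-15$. Note that (12) uses (9) only for the new port, so it also holds for $Z_0$.

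Let $A$ be a sensor of either sign. By (9) and Proposition 4(d), given an odd state it equals $1$ with probability at most $1/3$. So $D_A\ge-4\log(3/2)>-2$.

If the sensor is positive, this conditional probability is $O(\eta)$. Moreover, the even state $(1,1,1)$ contributes
$$\ell_A(1,1,1)\ge P^\dagger(A=1\mid1,1,1)\ge P^\dagger(A=W=X=Y=1)\ge\tfrac1{120}-O(\tau).$$
Thus $D_A\ge1/150$ for a positive sensor.

Adding these bounds, the right side of (11) is at least
$$M\Big(\frac{1999}{2000}\cdot\frac1{150}-\frac2{2000}-\frac{30}{\Lambda}-O(k\eta)\Big)\ge\frac M{250}.$$

*The left side.* The even states contribute at most zero. By (12), the two odd states with $x\ne y$ together contribute at most $2\log40<8$. The two odd states with $x=y$ give the events $\mathcal E_1$ and $\mathcal E_{-1}$. Since $M\ge2^{15}$,
$$-\log P^\dagger(\mathcal E_1)-\log P^\dagger(\mathcal E_{-1})\ge\frac M{250}-8\ge\frac M{300}.$$
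This proves the first claim. The second follows from Lemma 1(b). ■

Because the theorem holds for all data within $\varepsilon$ of $\mu^*$, it applies to sampled data. Suppose that each $\mu_F$ is estimated from $O(\varepsilon^{-2}\log n)$ independent observations of $P^*$, with one estimate for each mean. By Hoeffding's inequality, the estimates are all within $\varepsilon$ of $\mu^*$ with probability at least $1-1/n$.

## SHARPNESS AND LOCALITY

From now on let $k:=\lfloor\tau/\eta\rfloor$ and $0<\varepsilon\le\varepsilon_0$. The absolute constant $\varepsilon_0\le10^{-5}$ is chosen so that $k\ge24$. Two choices of the tree $T$ show that both parts of Theorem 2 are sharp, up to the constant which multiplies $\varepsilon$ in the exponent.

**Corollary 6.** *There is an absolute constant $K$ such that, for each $\varepsilon\le\varepsilon_0$, each of the following is realised for infinitely many $n$ by a triangulated graph of treewidth three and data of slack $\varepsilon$.*

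*(a) For any prescribed $d\ge18$: the degree is at most $d$, and every OBN has extremity at least $n^{1-K\varepsilon/\log d}$.*

*(b) The degree is at most $18$, all balls satisfy $|V_r(A)|\le(K/\varepsilon)e^{K\varepsilon r}$, and every OBN has extremity at least $n^{0.9}$.*

**Proof:** Take all sensors positive, take $\mu=\mu^*$, and let $L\to\infty$.

(a) Let $T$ be the complete $b$-ary tree of depth $k$, where $b:=\lfloor d/6\rfloor-1$. Then $b\ge2$, $b^5\ge d$ and $\Lambda=b^k$. By (8) the degree is at most $d$, and
$$\liminf_{L\to\infty}\frac{\log(M/2400)}{\log n}\ge1-\frac{\log2}{\log(2\Lambda)}>1-\frac5{k\log d}.$$
Since $k\ge\tau/(40\varepsilon)$, Theorem 5 gives the claim.

(b) Let $T$ be the complete binary tree of depth $15$, with each leaf prolonged by a path to depth $k$. Then $\Lambda=2^{15}$ and $n\le9kM^{16/15}$. The bounds on degree and extremity follow from (8) and Theorem 5.

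To bound the growth, group the variables by the expansion which introduced them. Put the root in the first group and each sensor in the group of its parents. Each group has at most $10k\Lambda$ variables, and the groups form a tree of degree at most $2\Lambda+1$.

A path in $\mathcal G$ from stage $i-1$ to stage $i+1$ must meet $k$ disjoint links. So a path of length less than $k$ stays within two consecutive stages, and its ends lie in groups at distance at most two. Hence
$$|V_r(A)|\le10k\Lambda(2\Lambda+2)^{2\lceil r/(k-1)\rceil},$$
which has the required form. ■

A single stage without a splitter shows that Theorem 3 is sharp in the same sense.

**Proposition 7.** *For $d\ge3$ and $\varepsilon\le\varepsilon_0$ there are data of slack $\varepsilon$, on a graph of treewidth two and degree at most $d$, for which every OBN has extremity at least $d^{\Omega(1/\varepsilon)}$.*

**Proof:** Let $T$ be the complete $b$-ary tree of depth $k$ with root $o$, where $b:=d-1$. Form $\mathcal G$ from two copies of $T$, on variables $X_u$ and $Y_u$. Add the edge $X_oY_o$ and, for each leaf $u$, a sensor adjacent to $X_u$ and $Y_u$.

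Under $P^*$ the two roots are independent fair coins, and every other tree variable copies its parent. A sensor equals $1$ with probability $1/10$ if $X_u=Y_u=1$, and equals $-1$ in all other cases. As before, each copy and sensor is then negated with probability $\eta$. Take the data induced by $P^*$.

Ports are now pairs. For a child $u'$ of $u$, attach $X_{u'}$ to $(X_u,Y_u)$ and then $Y_{u'}$ to $(X_{u'},Y_u)$. Attach each sensor to its two neighbours. These attachments define a triangulation of $\mathcal G$ with maximal cliques of size three, along which $P^\dagger$ factorises. All states of these cliques have chance at least $\eta/4$, so the gluing argument of Proposition 4 gives slack $\varepsilon$.

Under $P^\dagger$ the root pair is uniform, and every port agrees with it except with probability $O(\tau)$. So all states of all ports have probability $1/4+O(\tau)$.

Let $v(x,y)$ set every $X_u$ to $x$, every $Y_u$ to $y$ and every sensor to $-1$. Define $\ell_A$ as before, and put $D_A:=\sum_{x,y}xy\,\ell_A(x,y)$. Evaluating $\sum_{x,y}xy\log P^\dagger(v(x,y))$ both by (1) and by the factorisation gives
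$$-4\theta_{X_oY_o}=\sum_AD_A.$$
As in Theorem 5, each of the at most $2kb^k$ copies has $D_A\ge-O(\eta)$, and each of the $b^k$ sensors has $D_A\ge1/40-O(\eta)$. For small enough $\tau$ it follows that $|\theta_{X_oY_o}|\ge b^k/200$.

By (2), some assignment to $X_o$ and its $d$ neighbours has probability at most $\exp(-2|\theta_{X_oY_o}|)$. By Lemma 1(b), the extremity is at least $b^k/(100(d+1))\ge d^{k/4}$. ■

We turn to the other feature of cc graphs, that each table can be computed from three datasets. In the graphs of the previous section, order the root as $X_0,Y_0,W_0$. Then
$$p:=P^\dagger(W_0=1\mid X_0=Y_0=1)$$
is a table entry of the OBN whose arrows follow the construction.

**Corollary 8.** *Let $\mathcal G$ be one of the graphs constructed for Corollary 6(a), with $L$ sufficiently large.*

*(a) There are two data vectors of slack $\varepsilon$ which agree on all datasets whose variables lie within distance $kL$ of the root, one with $p\ge0.99$ and the other with $p\le0.01$.*

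*(b) A deterministic algorithm which estimates $p$ to within $0.48$ on all data of slack $\varepsilon$ must, on some such data, read at least $n^{1-K\varepsilon/\log d}$ datasets. This holds even if it knows $\mathcal G$ and chooses the datasets adaptively.*

**Proof:** Take $\mu=\mu^*$, with at most $M/2000$ negative sensors. The measured moments of the root force the states $(-1,1,1)$ and $(-1,-1,-1)$ to be equally probable. By Theorem 5 and Proposition 4(c), their common probability is at most $e^{-M/600}+2\eta$. Since $P^\dagger(X_0=Y_0=1)=1/6$, we obtain $p\ge0.99$.

Negating $W_0$ and all the copies descended from it reverses the sign of every sensor and leaves the rest of the construction unchanged. So $p\le0.01$ if at most $M/2000$ sensors are positive.

Sensors have no children, so the sign of a sensor affects only the datasets which contain it. Every path from the root to a sensor meets $kL$ disjoint links. Taking first all sensors positive and then all negative proves (a).

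For (b), run the algorithm with all sensors positive, and suppose that it reads at most $M/2000$ datasets. No two sensors are adjacent, so it sees at most $M/2000$ sensors. Make all the others negative. The algorithm gives the same answer, although $p$ has moved from at least $0.99$ to at most $0.01$. It must therefore read more than $M/2000$ datasets, and the proof of Corollary 6(a) gives the stated bound. ■

**Computational Complexity.** On cc graphs with slack $\varepsilon$, three datasets and $O(\log(2/\varepsilon))$ binary places suffice to give any table entry to within a factor of two. With 4-cliques, both the number of datasets read by a deterministic algorithm and the number of binary places can be $n^{1-O(\varepsilon/\log d)}$. These lower bounds are unconditional. They do not exclude a polynomial time algorithm which reads all the data.

## CONCLUSIONS AND FUTURE RESEARCH

We have asked how far the triangle-by-triangle construction of [2] can be extended for binary variables measured in pairs. For bounded degree and fixed slack, table entries stay bounded away from zero on all graphs of treewidth two and on graphs of subexponential growth. On triangulated graphs with 4-cliques they can be as small as $\exp(-n^{1-\Theta(\varepsilon/\log d)})$, which is the worst possible behaviour on any graph, up to the constant in the exponent. On these graphs even a rough value of a single entry cannot be obtained from nearby datasets.

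Three questions remain open: i) the exact constant in the exponent, ii) whether randomised algorithms must also read polynomially many datasets, and iii) where the corresponding thresholds lie for variables of higher arity.
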